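# A Max-Flow Min-Cut Theorem for Importance Sampling with Multiple Regenerative Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multiple-chain importance sampling pools Markov chains run under densities $\pi_1,\dots,\pi_k$ in order to estimate the normalizing constant of another density, $\pi$, and expectations under it. The usual theory asks that every chain mix. We show that for independent regenerative chains the required run length is governed instead by a minimum cut. Each subset of the state space receives a value, which counts the tours expected to stray across its boundary. Let $\kappa$ be the infimum of these values over sets of $\pi$-probability greater than $\epsilon$. If $\kappa<1/2$, no estimator of the normalizing constant attains relative error $\epsilon/3$ with probability $3/4$. Conversely, a network of bridge sampling estimators attains relative error $2\epsilon+O_P(\sqrt{(u+1)/\kappa})$, where $u$ is the number of chains whose own constants are unknown. It estimates expectations of bounded functions to the same order, and the dependence on $u$ is optimal in the worst case. These are local minimax statements: the estimator may be tuned to a reference problem, and must work on all problems within a factor of two of it. No mixing rate, reversibility or second moment is assumed. When all constants are known, we also give a procedure that needs no tuning, at the price of extra simulation and a weaker bound, and an analogous criterion for stationary runs without regeneration.

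*Key words and phrases:* Bridge sampling, capacity, hitting time, importance sampling, minimum cut, regenerative simulation.

## 1 Introduction

Importance sampling lets a simulation carried out under one distribution answer questions about another. Let $\mu$ be a $\sigma$-finite measure on a space $\mathsf X$, and let $\pi=\nu/m$ and $\pi_l=\nu_l/m_l$, $l=1,\dots,k$, be probability densities with respect to $\mu$. The functions $\nu,\nu_1,\dots,\nu_k$ are known, and we can run a Markov chain for each $\pi_l$. We want to estimate
$$m=\int\nu\,d\mu\qquad\text{and}\qquad\eta=E_\pi f .$$
In Bayesian sensitivity analysis the $\nu$'s are priors, the likelihood is absorbed into $\mu$, and ratios of the $m$'s are Bayes factors. As in Vardi (1985) and Kong et al. (2003), we regard $\mu$ as unknown.

Tan, Doss and Hobert (2015) treat this problem in two stages. They estimate the ratios $m_l/m_1$, and then reweight from a mixture of the $\pi_l$'s. Assuming geometric ergodicity and slightly more than two moments, they obtain a central limit theorem and regenerative standard errors. Their informal requirement on the design is that $\pi$ resemble at least one of the $\pi_l$'s.

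A limit theorem does not say how long the chains must be run. Moreover, one reason to run several chains is that none of them may explore the whole space in the time available. Section 4 gives a three-state example that satisfies all the conditions above, yet the two-stage estimator stays wrong for as long as we please while another estimator based on the same output is accurate. We therefore ask when the output of $k$ chains contains enough information to estimate $m$ and $\eta$.

There is one evident obstruction. Suppose that a set $A$ has substantial probability under $\pi$, and that every chain stays on one side of it. Then the output cannot reveal how the mass of $A$ compares with that of its complement. Our main result, Theorem 1, says that for independent regenerative chains and bounded $f$, this is the only obstruction, in a local minimax sense. Each such set must be crossed by a number of tours of order one. A number of order $(u+1)/\epsilon^2$ suffices for accuracy $3\epsilon$, where $u$ chains have unknown constants. The implied constants are universal, and the individual chains may mix arbitrarily slowly.

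Earlier work falls into three groups. The first is asymptotic. Vardi (1985) and Gill et al. (1988) found the connectivity condition that makes the model identifiable, and Theorem 1 may be viewed as a finite-sample version of it for Markov chains. The limit theory for chains has been extended by Roy et al. (2018), Doss and Park (2018) and Li et al. (2023). Wu et al. (2016) combine unequilibrated trajectories, given a partition into cells within which equilibrium is reached.

The second group gives finite-sample results, mostly for independent draws. Chatterjee and Diaconis (2018) and Block and Shetty (2026) determine the sample size for a single proposal. The closest work to ours is Micaletto (2026), who gives upper and local minimax lower bounds for any number of iid samples, in terms of effective resistances built from overlaps of the densities. His two-sample bounds extend to one reversible chain, through its spectral gap. Overlaps and gaps do not record which parts of the space a slow chain actually reaches, and our criterion depends on exactly that.

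The third group relates mixing and relaxation times of a single chain to hitting times of sets that are large under its own invariant law (Aldous et al., 1997; Oliveira, 2012; Peres and Sousi, 2015; Hermon, 2023). Our Theorem 3 is a result of this type for the error of a weighted average, with sets measured by the target.

Section 2 defines the cut, states the main theorem, and gives a procedure without tuning for known constants. Section 3 treats stationary runs of fixed length, again for known constants. Section 4 contains the example and Section 5 a discussion. The longer proofs are in the Appendix.

## 2 A Minimum Cut Criterion for Regenerative Chains

All sets and functions are measurable. We write $\mu(b)=\int b\,d\mu$, and we use the same symbol for a probability density and its distribution.

A *tour* of chain $l$ is the path $X_0,\dots,X_{\tau-1}$ of a killed Markov chain with initial sub-probability measure $Q_l$ and sub-Markov kernel $P_l$. It is empty with probability $1-Q_l(\mathsf X)$. We assume only that its occupation measure is proportional to $\pi_l$:
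$$\Gamma_l(A):=E\sum_{t<\tau}1_A(X_t)=\frac1{z_l}\int_A\nu_l\,d\mu,\qquad 0<z_l<\infty. \tag{2.1}$$
There are two main examples.

- A positive Harris chain satisfies $K_l(x,\cdot)\ge s_l(x)Q_l(\cdot)$, with $E_{\pi_l}s_l>0$, and is split at its regenerations (Mykland et al., 1995). Then $z_l=\mu(s_l\nu_l)$.
- A chain is started from $\pi_l$ and run for an independent geometric number of states with mean $n_l$. Then $z_l=m_l/n_l$. The case $n_l=1$ is iid sampling.

We observe $R_l\ge2$ tours of chain $l$, and all tours are independent. Call chain $l$ *calibrated* if $z_l$ is known. We assume that at least one chain is calibrated. This can be arranged by rescaling $\mu$ so that $z_1=1$, which changes neither expectations nor Bayes factors. Let $\mathcal U$ be the set of uncalibrated chains, and let $u=|\mathcal U|$.

The expected number of tours of chain $l$ that visit $A$ is
$$N_l(A)=R_l\,P(\text{a tour of chain }l\text{ visits }A).$$
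Define the *value of the cut* $A$ by
$$C(A)=\sum_{l\notin\mathcal U}N_l(A)+\sum_{l\in\mathcal U}\min\{N_l(A),N_l(A^c)\}. \tag{2.2}$$
In words, we place the calibrated chains outside $A$, place every other chain on the side that suits it better, and count the tours expected to visit the wrong side. For $0<\epsilon<1$, the minimum cut is
$$\kappa=\kappa_\epsilon=\inf\{C(A):\pi(A)>\epsilon\}. \tag{2.3}$$
Multiplying all the $R_l$'s by a common factor multiplies $\kappa$ by that factor.

### 2.1 The General Case

Keep $\nu$, the $\nu_l$'s and the $R_l$'s fixed. A *problem* consists of a measure $\mu$ and tour laws satisfying (2.1). Given a reference problem, let $\mathcal N$ be the class of all problems, marked by primes, such that
$$\mu\le\mu'\le2\mu,\qquad z_l\le z_l'\le2z_l,\qquad N_l'(A)\ge N_l(A)/2\quad\text{for all }l\text{ and }A, \tag{2.4}$$
and $z_l'=z_l$ for the calibrated chains. An estimator may depend on the reference problem, but it is judged on all of $\mathcal N$. It thus starts with rough information only, and any further precision must come from the tours.

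Our estimator is built from bridge sampling identities (Meng and Wong, 1996). For a function $b\ge0$ that vanishes where $\nu_j$ does, let $S_j(b)$ be the average of $\sum_t b(X_t)/\nu_j(X_t)$ over tours of chain $j$. Its mean is $\mu'(b)/z_j'$. For an uncalibrated chain, divide the tours into two groups as equally as possible. Compute $S_j$ from the first group, and the same average, $S_j^*$, from the second.

List the calibrated chains first, with $\hat z_j=z_j$, followed by some of the uncalibrated ones. Each listed chain $i\in\mathcal U$ receives bridge functions $b_{ij}$, one for each earlier chain $j$. With $b_i=\sum_jb_{ij}$, set
$$\hat z_i=\frac{\sum_j\hat z_jS_j(b_{ij})}{\max\{S_i^*(b_i),e_i\}},\qquad \hat m(f)=\sum_j\hat z_jS_j(fb_{0j}). \tag{2.5}$$
Here $e_i>0$ is a floor for the denominator, and the functions $b_{0j}\ge0$, with $\sum_jb_{0j}\le\nu$, share the target among the chains.

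**Theorem 1** *Fix a reference problem and $0<\epsilon<1$, and let $\kappa$ be given by (2.3).*

1. *If $\kappa>0$, the list, bridges and floors in (2.5) can be chosen so that, for every problem in $\mathcal N$, every $f:\mathsf X\to[0,1]$ and every $0<t\le1$,*
$$P'\Big(\Big|\frac{\hat m(f)}{m'}-E_{\pi'}f\Big|>2\epsilon+t\Big)\le10^7\,\frac{u+1}{\kappa t^2}.$$

2. *Every estimator $\hat m$ based on the tours satisfies*
$$\sup_{\mathcal N}P'\big(|\hat m/m'-1|>\epsilon/3\big)\ge(1-\kappa)/2 .$$

3. *For every $u\ge1$ and $R\ge2$ there is a reference problem, with $u$ uncalibrated chains and $\kappa_\epsilon=R/2$ for all $\epsilon$, on which every estimator satisfies*
$$\sup_{\mathcal N}P'\Big(|\hat m/m'-1|>\tfrac13\min\big\{\tfrac12,\sqrt{u/\kappa}\big\}\Big)\ge0.3 .$$

Thus $\kappa\ge1/2$ is necessary for relative error $\epsilon/3$ with probability $3/4$, and $\kappa$ of order $(u+1)/\epsilon^2$ is sufficient for relative error $3\epsilon$. Part 3 shows that the factor $u$ cannot be reduced in general. The number of calibrated chains does not enter.

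**Remark 1** *Expectations are estimated by $\hat\eta=\hat m(f)/\hat m(1)\in[0,1]$, with $0/0=0$. Since*
$$\hat\eta-E_{\pi'}f=\big[\hat m(f)/m'-E_{\pi'}f\big]+\hat\eta\,\big[1-\hat m(1)/m'\big],$$
*its error is at most the sum of two errors covered by Part 1.*

The proof of Part 1 has three steps. First, the cut condition yields a flow that carries $\pi$ through the uncalibrated chains to the calibrated ones, without asking any chain to measure a set that it seldom visits. Second, a capacity inequality turns this constraint into variance bounds. Third, we order the chains so that errors accumulate only linearly in $u$, even though the true flow may split quite differently from the reference flow.

### 2.2 The Case Where All Chains Are Calibrated

Some dependence on a reference problem is unavoidable if we use the tours alone.

**Proposition 1** *Let $\mathsf X=[0,1]$, $k=2$, $\nu=\nu_1=\nu_2=1$ and $R_1=R_2=R$. For every estimator $\hat m$ based on the tours, there is a problem with two calibrated chains, $z_1=z_2=1$, and $C(A)\ge2R\,\pi(A)$ for all $A$, on which $P(|\hat m/m-1|>1/4)\ge0.4$.*

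The difficulty is that we cannot tell whether two chains are exploring the same region. When $u=0$ it can be resolved by starting each chain from states visited by the others. Assume that every $\nu_l$ is positive, and proceed as follows.

1. For each $j$, simulate an independent pilot sample of $R_j$ tours. Let $n_j$ be the length of the longest.
2. A *test* of chain $j$ at $x$ is a fresh run of $P_j$ started at $x$. Its score is $(z_j/R_j)\sum_t\nu(X_t)/\nu_j(X_t)$. If the run has more than $n_j$ states, abandon it and give it score $\infty$.
3. To find the *owner* $J(x)$ of a state $x$, test every chain twice at $x$. Take the chain with the lowest score, breaking ties by index.
4. From the output of each chain $l$, draw states $Y_{l1},\dots,Y_{lM}$ independently, with probabilities proportional to $\nu/\nu_l$. Find their owners and compute
$$\check m(f)=\sum_{l=1}^k\frac{z_lS_l(\nu)}M\sum_{i=1}^Mf(Y_{li})\,1\{J(Y_{li})=l\}, \tag{2.6}$$
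omitting any chain with $S_l(\nu)=0$.

Apart from the pilot, this costs at most $2kM\sum_jn_j$ extra transitions. Counting a state only for its owner is the device of Karp et al. (1989), and sharing an integrand among samplers goes back to Veach and Guibas (1995). Here ownership is decided by the dynamics of the chains.

**Theorem 2** *Suppose that $u=0$, that every $\nu_l$ is positive, and that $\kappa>0$. For every $f:\mathsf X\to[0,1]$, the estimator $\check m(f)$ is unbiased for $mE_\pi f$, and*
$$E\Big|\frac{\check m(f)}m-E_\pi f\Big|\le2\epsilon+18\Big(\frac k\kappa\Big)^{1/3}+\Big(\frac kM\Big)^{1/2}.$$

The procedure uses neither $\epsilon$ nor $\kappa$, so the bound holds for all $\epsilon$ at once.

## 3 Stationary Runs Without Regeneration

Regenerations can be hard to identify. When the $m_l$'s are known, visits to large sets remain the right criterion for stationary runs of fixed length. We begin with one chain.

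Let $X_0,X_1,\dots$ be a stationary Markov chain with marginal $\pi_1$, and let $T_A=\inf\{t\ge0:X_t\in A\}$. For a $\pi_1$-integrable function $g\ge0$, put $\bar g_n=n^{-1}\sum_{t<n}g(X_t)$. The variance of $\bar g_n$ may be infinite, so we measure error on the square root scale. Define
$$H_n(g)=E\Big(\sqrt{\bar g_n}-\sqrt{E_{\pi_1}g}\Big)^2,\qquad D_n(g)=\sup_A\,E_{\pi_1}(g1_A)\,\frac{E\min(T_A,n)}n .$$

**Theorem 3** *For every stationary Markov chain, every integrable $g\ge0$ and every $n\ge1$,*
$$H_n(g)\le200\,D_n(g).$$
*If the chain is reversible with nonnegative spectrum, then also $\sup_AH_n(g1_A)\ge D_n(g)/6000$.*

Take $g=fw$, where $w=d\pi/d\pi_1$ and $0\le f\le1$. For reversible chains with nonnegative spectrum, the worst-case error of ordinary importance sampling is then
$$\sup_A\pi(A)\,E\min(T_A,n)/n$$
up to universal constants, at every $n$. For iid draws $ET_A\le1/\pi_1(A)$, so $D_n(w)\le\pi(w>L)+L/n$ for every $L>0$. This recovers, for bounded $f$, the sufficient sample size of Chatterjee and Diaconis (2018).

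Now take $k$ independent stationary chains whose densities $\pi_l$ are positive and have known constants. For run lengths $\boldsymbol n=(n_1,\dots,n_k)$, let
$$\delta(\boldsymbol n)=\sup_A\pi(A)\,P(\text{none of the }k\text{ runs visits }A).$$
The *risk* of a nonnegative estimator $\hat m(f)$ is $E\big(\sqrt{\hat m(f)/m}-\sqrt{E_\pi f}\big)^2$.

**Corollary 1** *In this setting the following hold.*

1. *Any estimator that evaluates $f$ only along runs of lengths $\boldsymbol n$ has worst-case risk at least $\delta(\boldsymbol n)/4$ over $0\le f\le1$.*
2. *If $\delta(\boldsymbol n)\le\epsilon^k$, there is a partition $\mathsf X_1,\dots,\mathsf X_k$ of $\mathsf X$ with the following property. For runs of lengths at least $n_l/\epsilon$, the sum over $l$ of the average of $f1_{\mathsf X_l}\nu/\pi_l$ along run $l$ has risk at most $400k\epsilon$ for every $0\le f\le1$.*

When $k=1$ there is no partition to choose, and the estimator in Part 2 is the ordinary one.

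## 4 Illustration

Let $\mathsf X=\{1,2,3\}$ with counting measure, and let $\nu_1=1_{\{1,2\}}$ and $\nu_2=\nu=1$. We want $\eta=\pi(\{3\})=1/3$. Chain 1 is calibrated, and its tour is one uniform draw from $\{1,2\}$. A tour of chain 2 begins with one uniform draw from $\{1,3\}$. With a small probability $\theta$ it then moves to state 2, where it stays for a geometric time with mean $1/(2\theta)$. Hence (2.1) holds with $z_1=z_2=2$. The chains obtained by concatenating tours are uniformly ergodic, and all importance weights are bounded.

Take $R$ tours of each chain in each of the two stages of Tan et al. (2015), and let $R\to\infty$ with $R\theta\to0$. With probability tending to one, chain 2 never visits state 2. The first-stage estimate $\hat d$ of $m_2/m_1=3/2$ is the reciprocal of the fraction of time that chain 2 spends in $\{1,2\}$, so $\hat d\to2$. The second stage uses weights $\nu/(a_1\nu_1+a_2\nu_2/\hat d)$, and its estimate of $\eta$ tends to $1/2$ for every choice of $a_1,a_2>0$. That method therefore needs $R$ to be of order at least $1/\theta$.

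In contrast, every nonempty set has $C(A)\ge R/2$, whatever the value of $\theta$. Theorem 1 gives error $O_P(R^{-1/2})$ uniformly in $\theta$. A suitable design is easy to see here: bridge the two chains on state 1 alone, measure states 1 and 2 with chain 1, and measure state 3 with chain 2. No bridge that is a function of $\nu_1$ and $\nu_2$ can do this, because these functions do not distinguish state 1 from state 2.

## 5 Discussion

For estimating $m$ and $\eta$ from regenerative chains, the convergence rates of the individual chains are not decisive. What the output must contain is enough crossings of every set that matters to the target, by any of the chains.

The results have several limitations. The constants are far too large for numerical error bars, and we give no way of estimating $\kappa$ from the output. The design in Theorem 1 comes from an existence argument and depends on a reference problem. Proposition 1 shows that some such information is needed. Theorem 2 replaces it by extra simulation, but only when all chains are calibrated, and we have no such procedure in the general case. Finally, Section 3 assumes stationary starts and known constants. A cut theorem for single long runs with unknown constants and no regeneration remains to be found.

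## Appendix

The first lemma is a Markov chain form of the capacitary criterion of Maz'ya (1985). Related comparisons of energy and hitting probability are due to Fitzsimmons and Salisbury (1989) and Benjamini et al. (1995). We claim no novelty for it.

**Lemma 1** *Consider a tour with finite occupation measure $\Gamma$. Suppose that $g\ge0$ satisfies $\int_Ag\,d\Gamma\le r\,P(\text{the tour visits }A)$ for all $A$. Then for bounded $y\ge0$, the sum $U=\sum_ty(X_t)g(X_t)$ satisfies $EU^2\le16r\int y^2g\,d\Gamma$.*

**Proof** Let $\phi(x)=E_xU$. The Markov property gives
$$EU^2\le2\int y\phi g\,d\Gamma. \tag{A.1}$$
Since $EU<\infty$, $\phi$ is finite $\Gamma$-a.e. Replacing $y$ by $y1\{\phi\le L\}$ and later letting $L\to\infty$, we may assume by (A.1) that $EU^2<\infty$.

While the tour is alive, $\phi(X_t)\le E(U\mid X_0,\dots,X_t)$. Integrate the hypothesis over the level sets of $\phi^2$ and apply Doob's inequality to get
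$$\int\phi^2g\,d\Gamma\le r\,E\max_t\phi(X_t)^2\le4r\,EU^2 .$$
Now apply the Cauchy-Schwarz inequality in (A.1). □

The second lemma is a measure-valued version of the max-flow min-cut theorem for polymatroidal networks (Lawler and Martel, 1982). The index $0$ stands for the target.

**Lemma 2** *If $\kappa>0$, there are finite measures $\lambda_{ij}$, for $i\in\{0\}\cup\mathcal U$ and $1\le j\le k$, with total masses $w_{ij}$, such that:*

*(i) $\sum_j\lambda_{0j}\le\pi$ and $\sum_jw_{0j}\ge1-\epsilon$;*

*(ii) for all $A$, $\sum_i\lambda_{ij}(A)\le N_j(A)/\kappa$ for every $j$, and $\sum_j\lambda_{ij}(A)\le N_i(A)/\kappa$ for every $i\in\mathcal U$;*

*(iii) $\sum_jw_{lj}=\sum_iw_{il}$ for every $l\in\mathcal U$.*

**Proof** On bounded functions define
$$I_l(h)=R_l\,E\max_th_+(X_t)=\int_0^\infty N_l(\{h>s\})\,ds,$$
where the maximum is over a tour of chain $l$, and is $0$ for an empty tour. Put $\Psi_*(h)=\epsilon\sup h_+$. Put $\Psi_l=I_l/\kappa$ for $l\notin\mathcal U$, and
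$$\Psi_l(h)=\kappa^{-1}\inf_{c\in\mathbb R}\{I_l(h-c)+I_l(c-h)\}\qquad\text{for }l\in\mathcal U.$$
All these functionals are sublinear. For every $c$, the expression in braces equals
$$\int_c^\infty N_l(\{h>s\})\,ds+\int_{-\infty}^cN_l(\{h\le s\})\,ds,$$
which is at least $\int_0^\infty\min\{N_l(\{h>s\}),N_l(\{h\le s\})\}\,ds$. By (2.3), $\pi(A)\le\epsilon+C(A)/\kappa$ for all $A$. Taking $A=\{h>s\}$ and integrating over $0<s<\sup h_+$ gives
$$E_\pi h\le\Psi_*(h)+\sum_l\Psi_l(h). \tag{A.2}$$

Apply the Hahn-Banach theorem on $(k+1)$-tuples of bounded functions. The linear functional $(h,\dots,h)\mapsto E_\pi h$ on the diagonal is dominated by $\Psi_*(h_*)+\sum_l\Psi_l(h_l)$. Extending it gives linear functionals $\Lambda_*\le\Psi_*$ and $\Lambda_l\le\Psi_l$ whose sum is $E_\pi$.

Taking $c=0$ shows that $|\Lambda_l(h)|\le R_l\Gamma_l(|h|)/\kappa$, so $\Lambda_l$ is a signed measure, and that $|\Lambda_l(A)|\le N_l(A)/\kappa$. Since $N_l$ is monotone, the positive and negative parts $\alpha_l$ and $\beta_l$ of $\Lambda_l$ are each bounded by $N_l/\kappa$. For $l\notin\mathcal U$, $\Psi_l$ vanishes on nonpositive functions, so $\beta_l=0$. For $l\in\mathcal U$, $\Psi_l$ vanishes on constants, so $\alpha_l(\mathsf X)=\beta_l(\mathsf X)$. Likewise $\alpha_*:=\Lambda_*=\pi-\sum_l\Lambda_l$ is a nonnegative measure of mass at most $\epsilon$.

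With $\beta_0=\pi$ we have $\sum_i\beta_i=\alpha_*+\sum_l\alpha_l$. Call this measure $\omega$, and let $\lambda_{ij}=(d\alpha_j/d\omega)\,\beta_i$ for $j\in\{*,1,\dots,k\}$. Then $\sum_j\lambda_{ij}=\beta_i$ and $\sum_i\lambda_{ij}=\alpha_j$. The total masses form a unit flow on a finite graph, from $0$ to the calibrated chains and $*$, and at most $\epsilon$ of it reaches $*$. Decompose this flow into paths and cycles, and keep only the paths that end at calibrated chains. Multiply each $\lambda_{ij}$ by the fraction of its mass that is kept. Properties (i)–(iii) follow. □

**Proof of Theorem 1, Part 1** Rescale $\nu$ so that $m=1$, and hence $1\le m'\le2$. Put $\sigma=192/\kappa$ and $V=1/(260\sigma)$, and take the measures of Lemma 2.

*Step 1: the design.* We assign a time $v_j\in[0,V]$ to each chain. Calibrated chains get $v_j=0$. Let $v$ increase from $0$. An unassigned chain $i$ gets $v_i=v$ as soon as $\sum_jw_{ij}(v-v_j)$, summed over the chains already assigned, reaches $1$. Stop at $v=V$. Call the uncalibrated chains assigned so far *active*. Give the remaining chains the time $V$ and discard them. Then
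$$\sum_jw_{ij}(v_i-v_j)_+\le1\quad\text{for }i\in\mathcal U,\text{ with equality if }i\text{ is active}. \tag{A.3}$$
Multiplying (iii) by $v_l$ and summing over $l\in\mathcal U$ gives
$$\sum_jw_{0j}v_j=\sum_{i\in\mathcal U}\sum_jw_{ij}(v_i-v_j)\le u. \tag{A.4}$$
In particular, the sum of $w_{0j}$ over discarded chains is at most $u/V$.

List the calibrated and active chains by increasing time. From now on only listed chains are considered. Let $b_{0j}=d\lambda_{0j}/d\mu$. For active $i$, let $b_{ij}=d\lambda_{ij}/d\mu$ if $v_j<v_i$, and $b_{ij}=0$ otherwise. By (ii) these densities exist, and they can be taken to vanish wherever $\nu_j$ does, and for $i\neq0$ wherever $\nu_i$ does. Take $e_i=\mu(b_i)/(4z_i)$.

*Step 2: variance bounds.* Fix a problem in $\mathcal N$ and a function $f$. Expectations now refer to this problem. Replace $b_{0j}$ by $fb_{0j}$, and define
$$c_{ij}=\mu'(b_{ij}),\quad\hat c_{ij}=z_j'S_j(b_{ij}),\quad B_i=\sum_jc_{ij},\quad\hat B_i=z_i'S_i^*(b_i).$$
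Both estimates are unbiased. By (ii) and (2.4), $\int_A\sum_ib_{ij}\,d\mu'\le4N_j'(A)/\kappa$, and the same bound holds for $\int_Ab_j\,d\mu'$ when $j$ is active.

For constants $y_i\ge0$, apply Lemma 1 with $r=4R_j/\kappa$, $g=z_j'\sum_ib_{ij}/\nu_j$ and $y=\sum_iy_ib_{ij}/\sum_ib_{ij}$. Each average uses at least $R_j/3$ tours. Jensen's inequality gives the first of the following bounds, and the second is obtained in the same way:
$$\operatorname{Var}\Big(\sum_iy_i\hat c_{ij}\Big)\le\sigma\sum_iy_i^2c_{ij},\qquad\operatorname{Var}\hat B_j\le\sigma B_j. \tag{A.5}$$
Every retained bridge points to a chain with a smaller time, so (A.3) and (A.4) survive the change from $\mu$ to $\mu'$:
$$\sum_jc_{ij}(v_i-v_j)\ge1\ \text{ for active }i,\qquad\sum_jc_{0j}v_j\le2u. \tag{A.6}$$
The first inequality implies $B_i\ge1/V$.

For active $j$, let $\xi_j=B_j/\max\{\hat B_j,z_j'e_j\}$ and $d_j=\hat B_j/B_j-1$. By (2.4), $B_j/8\le z_j'e_j\le B_j/2$. Considering $d_j\ge-1/2$ and $d_j<-1/2$ separately, we find that $\xi_j\le8$, $|\xi_j-1|\le8|d_j|$ and $0\le\xi_j-1+d_j\le26d_j^2$. Therefore
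$$E(\xi_j-1)^2\le64\sigma/B_j,\qquad0\le E\xi_j-1\le26\sigma/B_j. \tag{A.7}$$

*Step 3: one increment for each chain.* Process the chains in reverse order, so that the calibrated ones come last. Start with $y_0=1$, and at chain $j$ put
$$L_j=\sum_iy_ic_{ij},\qquad\hat L_j=\sum_iy_i\hat c_{ij},\qquad y_j=\xi_j\hat L_j/B_j\ \text{ if }j\text{ is active}.$$
The $y_i$'s in these sums depend only on chains already processed. Expanding (2.5) as a sum over paths from $0$ to the calibrated chains shows that $\hat m(f)=\sum_{j\notin\mathcal U}\hat L_j$.

Let $\Delta_j=B_jy_j-L_j$ for active $j$, and $\Delta_j=\hat L_j-L_j$ for calibrated $j$. Let $Z_0=\sum_jc_{0j}\le2$. After a set $F$ of chains has been processed, the running total $Z_0+\sum_{j\in F}\Delta_j$ equals
$$\sum_{i\in\{0\}\cup(F\cap\mathcal U)}\ \sum_{j\notin F}y_ic_{ij}+\sum_{j\in F\setminus\mathcal U}\hat L_j. \tag{A.8}$$
Its final value is $\hat m(f)$. All terms are nonnegative. Hence the total is at least $L_j$ just before chain $j$ is processed, and for active $j$ it is at least $B_jy_j$ just after.

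Write $E_j$ for expectation given the chains processed before $j$. For active $j$ we have $\Delta_j=\xi_j(\hat L_j-L_j)+L_j(\xi_j-1)$, and $\xi_j$ and $\hat L_j$ use different tours. So (A.5) and (A.7) give
$$0\le E_j\Delta_j\le26\sigma\frac{L_j}{B_j},\qquad E_j\Delta_j^2\le128\sigma\Big(\sum_iy_i^2c_{ij}+\frac{L_j^2}{B_j}\Big). \tag{A.9}$$
For calibrated $j$ the same bounds hold with the terms in $L_j$ replaced by zero.

*Step 4: summing the increments.* Let $Y=\sum Ey_i$, where the sum is over active chains. This is finite, and $\sum EL_i/B_i\le Y$ because $E\xi_i\ge1$. Multiply the first inequality in (A.6) by $y_i$ and sum over active $i$:
$$\sum_iy_i\le\sum_iv_iB_iy_i-\sum_jv_j(L_j-c_{0j})\le\sum_jv_j\Delta_j+2u .$$
Taking expectations gives $Y\le26\sigma VY+2u=Y/10+2u$. Hence $Y\le3u$.

Let $\chi_j$ be the indicator that the running total has not exceeded $3$ before chain $j$ is processed. When $\chi_j=1$, (A.8) shows that $L_j\le3$, and that $B_iy_i\le3$ for all active $i$ already processed. Summing (A.9), and using $\sum_jc_{ij}=B_i$, we obtain
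$$\sum_jE\chi_j\Delta_j^2\le128\sigma(2+3Y+3Y)\le2304\,\sigma(u+1),\qquad\sum_jE(\chi_jE_j\Delta_j)\le78\,\sigma u .$$
The sum $\sum_j\chi_j\Delta_j$ either equals $\hat m(f)-Z_0$ or exceeds $1$. Apply Chebyshev's inequality to its martingale part and Markov's inequality to the rest, each at level $t/4$:
$$P'\big(|\hat m(f)-Z_0|>t/2\big)\le(16\cdot2304+4\cdot78)\frac{\sigma(u+1)}{t^2}\le10^7\,\frac{u+1}{\kappa t^2}.$$

Finally, (i), (A.4) and $\mu'\le2\mu$ give
$$0\le\mu'(f\nu)-Z_0\le2\epsilon+2u/V=2\epsilon+520\,\sigma u .$$
If $520\sigma u>t/2$, the asserted bound exceeds one. Otherwise the result follows on dividing by $m'\ge1$. □

**Proof of Theorem 1, Parts 2 and 3** We use the following observation. If $m'/m>1+a$, where $0<a\le1$, then no number is within relative error $a/3$ of both $m$ and $m'$. So if the two laws of the data are at total variation distance at most $d$, every estimator has relative error greater than $a/3$ with probability at least $(1-d)/2$ under one of them.

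For Part 2, fix $A$ with $\pi(A)>\epsilon$ and let $\mu'=(1+1_A)\mu$, so that $m'/m>1+\epsilon$. Modify the tours as follows.

- If chain $l$ is calibrated, or if $N_l(A)\le N_l(A^c)$, replace each visit to $A$ by a geometric number of copies of that state, with mean $2$. This gives a killed Markov chain with occupation measure $(1+1_A)\Gamma_l$. Thus $z_l'=z_l$ and $N_l'=N_l$.
- Otherwise, delete each visit to $A^c$ independently with probability $1/2$. By the strong Markov property this again gives a killed Markov chain, now with occupation measure $(1+1_A)\Gamma_l/2$. Thus $z_l'=2z_l$ and $N_l'\ge N_l/2$.

The new problem lies in $\mathcal N$. A tour is altered only if it visits $A$ in the first case, or $A^c$ in the second. Hence we may take $d=C(A)$. Now take the infimum over $A$.

For Part 3, let $\mathsf X=\{0,\dots,u\}$ with counting measure, and let $\nu=1_{\{u\}}$. Every chain has $R$ tours, each consisting of one draw from its $\pi_l$. One calibrated chain has $\nu_l=1_{\{0\}}$. For each $x=1,\dots,u$, one uncalibrated chain has $\nu_l=1_{\{x-1,x\}}$. A set containing $u$ either contains $0$ or separates some pair $\{x-1,x\}$, and $C(\{u\})=R/2$. So $\kappa=R/2$.

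Let $a=\min\{1/2,\sqrt{u/\kappa}\}$ and $\mu'(\{x\})=e^{ax/u}$, again with one-draw tours. This problem lies in $\mathcal N$ and has $m'/m=e^a>1+a$. The Kullback-Leibler divergence between the two laws of the data is
$$uR\log\cosh\frac a{2u}\le\frac{Ra^2}{8u}\le\frac14 .$$
Pinsker's inequality gives $d\le0.36$. □

**Proof of Proposition 1** In the first problem $\mu$ is Lebesgue measure and each tour is one uniform draw, so $m=1$.

In the second problem $\mu$ is twice Lebesgue measure, so $m=2$. Divide $[0,1]$ into $L$ equal cells, and let $G$ consist of the left or right half of each. A tour of chain 1 is a uniform draw from $G$. With probability $\theta$ it is followed by a geometric number, with mean $1/\theta$, of uniform draws from $G^c$. Chain 2 is the same with $G$ and $G^c$ exchanged. In both problems $z_1=z_2=1$ and $C(A)\ge2R\pi(A)$.

Choose the halves by fair coin tosses. The two outputs can then be coupled to agree unless some tour has a second state or two tours start in the same cell. This has probability at most $2R\theta+2R^2/L$, which can be made less than $0.2$. No number is within relative error $1/4$ of both $1$ and $2$. So the estimator fails with probability at least $0.4$, either in the first problem or in the second for some $G$. □

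**Proof of Theorem 2** Ownership does not depend on the scale of $\nu$, so take $m=1$. Condition on the pilot, and let $p_l(x)=P(J(x)=l)$. Given the tours, $\check m(f)$ has mean $Z=\sum_lz_lS_l(fp_l\nu)$, which is unbiased because $\sum_lp_l=1$. Its conditional variance is at most
$$M^{-1}\Big(\sum_lz_lS_l(\nu)\Big)\Big(\sum_lz_lS_l(p_l\nu)\Big).$$
The two factors have means $k$ and $1$. By the Cauchy-Schwarz inequality, $E|\check m(f)-Z|\le\sqrt{k/M}$.

Fix $0<c\le1$. Let $h_l(x)$ be the probability that one test of chain $l$ at $x$ scores more than $c$. Let $\tilde p_l(x)$ be the probability that $l$ is the owner and that its lower score is at most $c$. Then
$$\tilde p_l\le2(1-h_l),\qquad\sum_l(p_l-\tilde p_l)=\prod_lh_l^2 .$$

Put $g_l=z_l\nu/(R_l\nu_l)$. Along any path, the states from which the remaining path scores at most $c$ have total $g_l$-weight at most $c$. By the Markov property, $E_x\sum_t(g_l\tilde p_l)(X_t)\le2c$ for all $x$. Inequality (A.1) then gives
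$$\operatorname{Var}\Big(\sum_lz_lS_l(f\tilde p_l\nu)\Big)\le4c .$$

Let $F_l$ be the event that a whole tour of chain $l$, scored as a test, exceeds $c$. Along that tour, $h_l(X_t)\le P(F_l\mid X_0,\dots,X_t)$. Doob's inequality gives $I_l(h_l^2)\le4R_lP(F_l)$, so by (A.2),
$$E_\pi\prod_lh_l^2\le\epsilon+\frac4\kappa\sum_lR_lP(F_l).$$
The $g_l$-weight of a tour has mean $1/R_l$, and a tour is longer than all the pilot tours with probability at most $1/(R_l+1)$. Averaged over the pilot, $R_lP(F_l)$ is therefore at most $1/c+1\le2/c$. Hence
$$E|Z-E_\pi f|\le2\sqrt c+2\epsilon+\frac{16k}{c\kappa}.$$
If $k\le\kappa$, take $c=(k/\kappa)^{2/3}$. Otherwise the asserted bound is trivial, since the error is at most $2$. □

**Proof of Theorem 3** Let $K$ be the transition kernel, and put $\rho=1-1/n$ and $\mathcal L=n(I-\rho K)$. Norms and inner products are those of $L^2(\pi_1)$. The operator $\mathcal L$ is invertible on bounded functions, fixes constants and preserves means. With $0^0=1$, let $q(A)=1-E\rho^{T_A}$. Then
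$$0.63\,\frac{E\min(T_A,n)}n\le q(A)\le\frac{E\min(T_A,n)}n. \tag{A.10}$$
For bounded $h$ with mean $a$, let $\psi=\mathcal L^{-1}h-a$ and $\mathcal Q(h)=\langle\psi,\mathcal L\psi\rangle=\langle h,\psi\rangle$.

*Step 1: $\operatorname{Var}\bar h_n\le10\,\mathcal Q(h)$.* We use a resolvent decomposition in the manner of Kipnis and Varadhan (1986):
$$\bar h_n-a=\Big[\psi(X_0)+\sum_{t=1}^{n-1}\{\psi(X_t)-K\psi(X_{t-1})\}\Big]+\frac1n\sum_{t=0}^{n-2}\{K\psi(X_t)-K\psi(X_{n-1})\}.$$
Put $y=\|K\psi\|$. The bracket is a martingale with second moment $x^2=n\|\psi\|^2-(n-1)y^2$. The last term has $L^2$ norm at most $2\rho y$. Also
$$2\mathcal Q(h)\ge n\|\psi\|^2-n\rho^2y^2=x^2+\rho y^2 .$$
The claim follows from $(x+2\rho y)^2\le5(x^2+\rho y^2)$.

*Step 2: truncation.* Let $D>0$ be any number with $D\ge D_n(g)$, and let $0\le g'\le g$. We show that there is a bounded $h$, with $0\le h\le g'$ and mean $a$, such that
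$$\operatorname{Var}\bar h_n\le30Da,\qquad E_{\pi_1}(g'-h)\le D+a/3. \tag{A.11}$$
For $c\ge0$, the map $\phi\mapsto\min(c,\,g'/n+\rho K\phi)$ is a contraction, in the supremum norm, on functions with values in $[0,c]$. Its fixed point $\phi_c$ is continuous in $c$ in that norm. Let
$$h_c=\mathcal L\phi_c=\min\{g',\,n(c-\rho K\phi_c)\},$$
and let $a_c=E_{\pi_1}h_c=E_{\pi_1}\phi_c$. Then $0\le h_c\le g'$, and $h_c=g'$ outside $A=\{\phi_c=c\}$.

The continuous function $c-a_c$ starts at $0$ and tends to infinity. Choose $c$ with $c-a_c=3D$. Then $\mathcal Q(h_c)=\langle h_c,\phi_c-a_c\rangle\le3Da_c$, and Step 1 gives the first part of (A.11).

Since $\rho^t\phi_c(X_t)$ is a supermartingale, $a_c\ge c\,E\rho^{T_A}$. That is, $q(A)\ge3D/(3D+a_c)$. By (A.10), $E_{\pi_1}(g'1_A)\le D/q(A)\le D+a_c/3$, which gives the second part.

*Step 3: iteration.* Let $r_0=E_{\pi_1}g$. If $r_0\le100D$, then $H_n(g)\le2r_0\le200D$. Otherwise apply Step 2 repeatedly to what remains of $g$. This removes pieces $h_i$ of mean $a_i$ and leaves remainders of mean $r_i=r_{i-1}-a_i$. By (A.11), $4(r_i-D)\le r_{i-1}-D$.

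Stop at the first $j$ with $r_j\le2D$. For $2\le i\le j$ we have $a_i\le2(r_{i-1}-D)\le2r_04^{1-i}$. With $h=\sum_{i\le j}h_i$, Minkowski's inequality gives
$$\operatorname{Var}\bar h_n\le30(1+\sqrt2)^2Dr_0\le175Dr_0 .$$
The function $(x,y)\mapsto(\sqrt x-\sqrt y)^2$ is subadditive, and $E_{\pi_1}h\ge0.98r_0$. Therefore
$$H_n(g)\le H_n(h)+H_n(g-h)\le\frac{\operatorname{Var}\bar h_n}{E_{\pi_1}h}+2r_j\le200D .$$
This proves the upper bound.

*Step 4: the lower bound.* Suppose that the chain is reversible with nonnegative spectrum. By homogeneity and (A.10), it suffices to show that $H:=H_n(g)\ge q(A)/3744$ whenever $g$ has mean $1$ and vanishes outside $A$. We may assume that $H\le1/48$.

Let $F_t=n^{-1}\sum_{i=t}^{t+n-1}g(X_i)$. Pointwise comparison with $(\sqrt{F_0}-1)^2$ gives
$$E(F_0;F_0>2)\le12H,\qquad E\min(|F_0-1|,1)^2\le6H .$$
Put $h(x)=g(x)P_x(F_0\le4)$, $a=E_{\pi_1}h$ and $W=\bar h_n\le F_0$. The terms $g(X_t)/n$ with $t<n$ and $F_t\le4$ sum to at most $4$. Hence $E_xW\le4$ for all $x$, and $h$ is bounded. Since $F_t\le F_0+F_n$ for $t<n$,
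$$1-a\le E(F_0;F_0+F_n>4)\le2E(F_0;F_0>2)\le24H\le1/2 .$$

Write $(W-2)_+$ as the sum of its increments as the terms $h(X_t)/n$ are added. Increment $t$ is determined by $X_0,\dots,X_t$ and lies in $[0,h(X_t)/n]$. Squaring, and using the Markov property with $E_xW\le4$, gives
$$E(W-2)_+^2\le8E(W-2)_+\le96H .$$
Also $E\min(|W-1|,1)^2\le12H+2(1-a)\le60H$. Since $|W-1|=\min(|W-1|,1)+(W-2)_+$, we get $\operatorname{Var}W\le312H$.

For $0\le x\le1$,
$$1+2\sum_{t=1}^{n-1}(1-t/n)x^t\ge\sum_{0\le t\le n/2}(\rho x)^t\ge\frac1{3(1-\rho x)} .$$
The spectral theorem therefore gives $\operatorname{Var}W\ge\mathcal Q(h)/3$.

Finally, $v(x)=1-E_x\rho^{T_A}$ has mean $q=q(A)$, vanishes on $A$, and satisfies $\mathcal Lv=1$ outside $A$. Thus
$$\langle v-q,\mathcal L(v-q)\rangle=q-q^2,\qquad\langle h-a,v-q\rangle=-aq .$$
The Cauchy-Schwarz inequality for the form $\langle\cdot,\mathcal L\cdot\rangle$ yields $\mathcal Q(h)\ge a^2q\ge q/4$. Hence $312H\ge q/12$. □

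**Proof of Corollary 1** If no run visits $A$, the functions $f=0$ and $f=1_A$ produce the same data. For every $x\ge0$ we have $x+(\sqrt x-\sqrt{\pi(A)})^2\ge\pi(A)/2$. This proves Part 1.

For Part 2 we use induction on $k$. Let $\theta_l(A)$ be the probability that a run of chain $l$ of length $n_l$ misses $A$. For $n\ge n_l/\epsilon$, that chain satisfies $E\min(T_A,n)/n\le\theta_l(A)+\epsilon$. So the case $k=1$ follows from Theorem 3.

For $k>1$, take a maximal family of disjoint sets $A_i$ with $\pi(A_i)\theta_k(A_i)>\epsilon$. The family is finite. Let $\mathsf X_k$ be the complement of its union. Every $A\subset\mathsf X_k$ has $\pi(A)\theta_k(A)\le\epsilon$, so by Theorem 3, chain $k$ contributes at most $400\epsilon$ to the risk.

For $A\subset A_i$ we have $\theta_k(A)\ge\theta_k(A_i)$, and therefore
$$\pi(A\mid A_i)\prod_{l<k}\theta_l(A)\le\epsilon^{k-1}.$$
Intersecting with $A_i$ extends this to all $A$. By induction, each $A_i$ can be divided among the first $k-1$ chains so that it contributes at most $400(k-1)\epsilon\,\pi(A_i)$. Subadditivity of the loss completes the proof. □
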